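# Typical Time Varying ARMA Covariances Need Polynomially Many Samples to Be Estimated From a Fixed Band

Claude

*Autonomous unpublished manuscript*

*Abstract*—A time varying ARMA($p,q$) covariance of dimension $d$ is generically determined by its main band of width $r\ge p+q$. If all instruments are uniformly strong, completing the sample band is consistent with $n\gg\log d$ samples. We determine what is possible for a typical covariance. The parameters $p,q\ge1$ and $r$ are fixed, and the samples are Gaussian. The coefficients of a well conditioned model are drawn independently from bounded densities that are bounded below near white noise. With $k=r-p-q+1$, the smallest operator norm error of an estimator that sees only the sample band has order $\min\{1,d^{1/k}/\sqrt n\}$ in probability. For $r=p+q$, consistency therefore requires $n\gg d^2$, although $n\gg d$ suffices for the raw sample covariance. The smallest mean squared Frobenius error per coordinate has order $n^{-1/2}$, $(\log n)/n$ and $1/n$ for $k=1$, $k=2$ and $k\ge3$, respectively. In particular, the instrument condition of Wiesel, Bibi and Globerson, which they expected to be removable, cannot be dropped.

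*Index Terms*—Autoregressive moving average, covariance estimation, matrix completion, weak instruments, lower bounds.

## I. INTRODUCTION

When random variables are ordered, a large covariance matrix can often be learned from a few of its diagonals. For well conditioned banded covariances, and for those with banded inverses, a fixed band of the sample covariance suffices once $n\gg\log d$ [2].

Wiesel, Bibi and Globerson [1] extended this approach to time varying autoregressive moving average (ARMA) models. Their procedure $\mathcal{AC}$ completes the band of width $p+q$ using instrumental variables (IVs). They proved an operator norm rate of $\sqrt{(\log d)/n}$ under three conditions: bounded norms, uniformly strong instruments, and a range condition. They observed numerically that the range condition holds for random models, and suggested in a footnote that the instrument condition could be dropped.

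This paper finds the exact limit of that approach on random, well conditioned models. We allow any fixed width $r\ge p+q$ and any function of the sample band. The answer depends on
$$k=r-p-q+1 .$$

| Band | Samples necessary and sufficient for operator norm consistency | Mean squared Frobenius error per coordinate |
|---|---|---|
| $r=p+q$ | $n\gg d^2$ | $n^{-1/2}$ |
| $r=p+q+1$ | $n\gg d$ | $(\log n)/n$ |
| $r\ge p+q+2$ | $n\gg d^{2/k}$ | $1/n$ |

Our first contribution concerns the conditioning of completion. At a given position, the probability that errors in the band are amplified by a factor $t$ is of order $t^{-k}$. Among $d$ positions, the worst amplification is therefore about $d^{1/k}$.

Our second contribution converts this law into matching statistical bounds. The upper bounds use a constrained version of $\mathcal{AC}$. The lower bounds face an obstacle: the fluctuations of the sample band depend on the covariances *outside* the band. We prove that this leak stays bounded as $n$ and $d$ grow.

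Several earlier ideas are relevant. In stationary ARMA processes, additional instruments improve efficiency [4], and using finitely many sample covariances generally loses efficiency [5]. These are constant factor effects in a fixed model. Weak instruments are studied in [6]. An exponent equal to the degree of overidentification plus one governs the moments of two stage least squares [7] and the smallest singular value of a rectangular random matrix [8]. The link between tails of condition numbers and codimension appears in [9]. Our information bound extends the idea behind Kibble's bivariate gamma expansion [10], and invariant polynomials are used for statistical lower bounds in [11]. Recent work on vector ARMA estimation, such as [12], treats a different sampling model. We know of no earlier determination of the rates above.

Section II defines the model. Section III treats completion, Section IV treats estimation, and Section V discusses the scope of the results.

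We use the following notation. The operator $\mathcal B_r$ keeps the entries with $|i-j|\le r$ and zeroes the rest. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Euclidean or operator norm, the Frobenius norm and the largest absolute entry. The $i$th unit vector is $\mathbf e_i$. We set $\kappa=\min\{p,q\}$, $\mu=\max\{p,q\}$ and
$$p_i=\{i-p,\dots,i-1\},\qquad iv_i=\{i-r,\dots,i-q-1\},$$
omitting indices below one. Positive constants $c,C$ may change between occurrences. They depend on $p,q,r$ and the ensemble below, but never on $n$, $d$ or the position $i$.

## II. MODELS

Fix $p,q\ge1$ and $r\ge p+q$. An ARMA($p,q$) covariance [1] has the form
$$\mathbf\Sigma=\mathbf U^{-1}\mathbf\Omega\mathbf U^{-T},\qquad \mathbf U=\mathbf I-\mathbf A,$$
where $\mathbf A$ is strictly lower triangular and $p$-banded, and $\mathbf\Omega\succ\mathbf 0$ is $q$-banded. If $\mathbf x$ has covariance $\mathbf\Sigma$, then $\boldsymbol\eta=\mathbf U\mathbf x$ has covariance $\mathbf\Omega$. Since $\mathbf U\mathbf\Sigma=\mathbf\Omega\mathbf U^{-T}$, we have
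$$\operatorname{Cov}(\eta_i,x_l)=0,\qquad \Sigma_{i,l}=\mathbf A_{i,p_i}\mathbf\Sigma_{p_i,l}\qquad(l<i-q).\tag{1}$$

We draw the model at random. Its *coefficients* are $A_{ij}$ for $1\le i-j\le p$ and $(\mathbf\Omega-\mathbf I)_{ij}$ for $0\le i-j\le q$. They are independent, with a fixed density $\varphi_A$ for the former and $\varphi_\Omega$ for the latter. We assume throughout:

- **(E1)** Both densities are bounded. For some $\rho<1$, their supports lie in $[-\rho/p,\rho/p]$ and $[-\rho/(2q+1),\rho/(2q+1)]$, respectively.
- **(E2)** Both densities are bounded away from zero on a neighborhood of $0$.

Uniform densities on these intervals are an example. By (E1), $\|\mathbf A\|\le\rho$ and $\|\mathbf\Omega-\mathbf I\|\le\rho$. Expanding $\mathbf U^{-1}=\sum_m\mathbf A^m$ shows that, for a constant $\lambda<1$, every draw satisfies
$$c\mathbf I\preceq\mathbf\Sigma\preceq C\mathbf I,\qquad|\Sigma_{ij}|\le C\lambda^{|i-j|}.\tag{2}$$
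Let $\mathcal F_i$ be the $\sigma$-field generated by the coefficients whose indices are both at most $i$. It determines the leading $i\times i$ block of $\mathbf\Sigma$.

Given $\mathbf\Sigma$, let $\mathbf S$ be the sample covariance of $n$ independent $N(\mathbf 0,\mathbf\Sigma)$ vectors. A *band estimator* is any measurable function of $\mathcal B_r(\mathbf S)$. It may depend on $n$, $d$ and the two densities. Probabilities and expectations are over both the model and the samples.

The simplest case shows the mechanism. For $p=q=1$ and $r=2$, the first missing diagonal is
$$\Sigma_{i,i-3}=\Sigma_{i,i-2}\,\Sigma_{i-1,i-3}\,/\,\Sigma_{i-1,i-2}.$$
The denominator is almost surely nonzero, but its smallest absolute value over $i$ is of order $1/d$. Such near-cancellations occur although $\mathbf\Sigma$ is well conditioned.

## III. COVARIANCE COMPLETION

We first separate a window from its past. Let $J$ be an interval of at most $r+1$ indices that starts at $s$. Put $\mathbf V=\mathbf U_{J,J}$ and
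$$\mathbf z=\mathbf V\mathbf x_J=\boldsymbol\eta_J+\mathbf h,\qquad \mathbf h=\mathbf A_{J,<s}\mathbf x_{<s}.$$
Then
$$\mathbf\Gamma:=\operatorname{Cov}(\mathbf z)=\mathbf V\mathbf\Sigma_{J,J}\mathbf V^T=\mathbf\Omega_{J,J}+\mathbf H.\tag{3}$$
Only the first $p$ entries of $\mathbf h$ can be nonzero. By (1), only the first $q$ entries of $\boldsymbol\eta_J$ can correlate with $\mathbf x_{<s}$. Hence:

- $\mathbf H$ is supported on its leading $\mu\times\mu$ block.
- $\mathbf H$ depends only on coefficients having an index below $s$, so it is independent of $\mathbf V$ and $\mathbf\Omega_{J,J}$.
- $\|\mathbf H\|\le C\|\mathbf A_{J,<s}\|_{\max}$.

An error $\mathbf v$ in row $i$ of $\mathbf A$ is visible in the band through $\mathbf v^T\mathbf\Sigma_{p_i,iv_i}$. It affects the completion through $\mathbf v^T\mathbf\Sigma_{p_i,l}$ for $l<i-r$. The next theorem bounds the ratio of these two effects.

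**Theorem 1:** For each $i>r$ there is an almost surely finite function $R_i$ of the coefficients such that
$$|\mathbf v^T\mathbf\Sigma_{p_i,l}|\le CR_i\,\|\mathbf v^T\mathbf\Sigma_{p_i,iv_i}\|\,\lambda^{i-l}\tag{4}$$
for all $\mathbf v\in\mathbb R^p$ and $l<i-r$, and
$$\Pr(R_i>t)\le Ct^{-k}\qquad(t>0).\tag{5}$$

*Proof:* Apply (3) to $J=\{i-r,\dots,i-1\}$, relabeled $1,\dots,r$. Define
$$R_i=\sup_{\mathbf y\in\mathbb R^r:\ \mathbf y_{1:\mu}\ne\mathbf 0}\ \frac{\|\mathbf y_{1:\mu}\|}{\|(\mathbf\Gamma\mathbf y)_{1:r-q}\|+\|(\mathbf V^T\mathbf y)_{1:r-p}\|}.$$

To prove (4), pad $\mathbf v$ with $r-p$ leading zeros. Put $\mathbf y=\mathbf V^{-T}\mathbf v$ and $\xi=\mathbf v^T\mathbf x_J=\mathbf y^T\mathbf z$. Then $(\mathbf V^T\mathbf y)_{1:r-p}=\mathbf 0$. Also $\mathbf\Gamma\mathbf y=\mathbf V\operatorname{Cov}(\mathbf x_J,\xi)$, so triangularity gives
$$\|(\mathbf\Gamma\mathbf y)_{1:r-q}\|\le2\|\operatorname{Cov}(\mathbf x_{iv_i},\xi)\|.$$
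Only $z_1,\dots,z_\mu$ correlate with variables before the window. Thus (2) yields $|\operatorname{Cov}(x_l,\xi)|\le C\|\mathbf y_{1:\mu}\|\lambda^{i-l}$ for $l<i-r$, and (4) follows.

To prove (5), define matrices $\mathbf G$ and $\mathbf F$ with $r-\kappa$ and $r-\mu$ rows, respectively.

- If $p\le q$, let $\mathbf G$ consist of the leading rows of $\mathbf V^T$ and $\mathbf F$ of the leading rows of $\mathbf\Gamma$. Condition on $\mathbf H$ and $\mathbf V$.
- If $p>q$, let $\mathbf G$ consist of the leading rows of $\mathbf\Gamma$ and $\mathbf F$ of the leading rows of $\mathbf V^T$. Condition on $\mathbf H$ and $\mathbf\Omega_{J,J}$.

In both cases $\mathbf G$ is now fixed, and the denominator of $R_i$ is $\|\mathbf G\mathbf y\|+\|\mathbf F\mathbf y\|$. Row $j$ of either matrix vanishes beyond column $j+\mu$. The leading square blocks of $\mathbf G$ have uniformly bounded inverses. Therefore $\mathcal N=\ker\mathbf G$ has dimension $\kappa$, and
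$$\|\mathbf y_{1:j}\|\le C\|\mathbf y_{j+1:j+\mu}\|\qquad(\mathbf y\in\mathcal N,\ j\le r-\mu).\tag{6}$$
Moreover, $F_{j,j+1},\dots,F_{j,j+\mu}$ are independent with bounded densities, even given the earlier rows of $\mathbf F$ and the rest of row $j$.

It suffices to consider large $t$. If $R_i>t$, some $\mathbf y$ has $\|\mathbf y_{1:\mu}\|=1$ and $\|\mathbf G\mathbf y\|+\|\mathbf F\mathbf y\|<1/t$. Since $\mathbf G$ has a bounded right inverse, moving $\mathbf y$ by at most $C/t$ gives
$$\mathbf y\in\mathcal N,\qquad\|\mathbf y_{1:\mu}\|\ge\tfrac12,\qquad\|\mathbf F\mathbf y\|\le C/t.$$
Let $\mathbf u_j=\mathbf y_{1:j+\mu}/\|\mathbf y_{1:j+\mu}\|$, padded with zeros, and let $\mathbf F_j$ be row $j$ of $\mathbf F$. Then
$$|\mathbf F_j\mathbf u_j|\le C/t,\qquad j=1,\dots,r-\mu.\tag{7}$$

Consider the set of all tuples $(\mathbf u_1,\dots,\mathbf u_{r-\mu})$ arising from $\mathbf y\in\mathcal N$ with $\mathbf y_{1:\mu}\ne\mathbf 0$. It is a semialgebraic image of part of the unit sphere of $\mathcal N$, so its dimension is at most $\kappa-1$. As $\mathbf G$ varies, these sets form one semialgebraic family. Lemma 1 in Appendix A provides a $(1/t)$-net inside the set with at most $Ct^{\kappa-1}$ points. Some net point satisfies (7) with a larger constant.

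For a fixed net point, (6) shows that $\mathbf u_j$ has an entry of absolute value at least $c$ in positions $j+1,\dots,j+\mu$. Revealing the rows of $\mathbf F$ in order, the probability of (7) is at most $(C/t)^{r-\mu}$. A union bound gives $Ct^{\kappa-1-r+\mu}=Ct^{-k}$. ∎

The exponent in (5) is exact. To show this, we look for errors that are almost invisible in the band but affect the very next diagonal. For $i\ge r+2$ and a constant $c_0>0$, put
$$Z_i=\min\left\{\|\mathbf v^T\mathbf\Sigma_{p_i,iv_i}\|:\ \|\mathbf v\|\le2,\ \ \mathbf v^T\mathbf\Sigma_{p_i,i-r-1}\ge c_0\right\},\tag{8}$$
with $Z_i=\infty$ if no such $\mathbf v$ exists. This variable is $\mathcal F_{i-1}$-measurable.

**Theorem 2:** There are constants $c_0,c>0$ such that, for $i\ge r+2$ and $0<\epsilon\le1$,
$$\Pr(Z_i\le\epsilon\mid\mathcal F_{i-r-2})\ge c\,\epsilon^k.$$

*Proof:* Relabel $J=\{i-r-1,\dots,i-1\}$ as $0,\dots,r$. For a small fixed $\theta>0$, define a symmetric matrix $\mathbf\Sigma^\circ$ on these indices as follows. Its diagonal entries are one, and $\Sigma^\circ_{j0}=\theta^j$ for $j\ge1$. If $q\ge2$, also put $\Sigma^\circ_{jl}=\theta$ for $l\ge1$ and $j-l=q-1$. All other entries below the diagonal vanish.

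Let $\mathbf V^\circ$ be lower bidiagonal, with unit diagonal and subdiagonal $-\theta$. Then $(\mathbf V^\circ\mathbf\Sigma^\circ)_{jl}=0$ for $l<j-q$. Hence
$$\mathbf\Omega^\circ=\mathbf V^\circ\mathbf\Sigma^\circ(\mathbf V^\circ)^T=\mathbf I+O(\theta)$$
is $q$-banded. We call $(\mathbf V,\mathbf\Omega_{J,J},\mathbf H)=(\mathbf V^\circ,\mathbf\Omega^\circ,\mathbf 0)$ the base point. Choose $\theta$ so that its coefficients lie in the interior of the neighborhood in (E2).

The instrument matrix is $\mathbf M=\mathbf\Sigma_{r-p+1:r,\,1:r-q}$. At the base point, its last row and its first $k$ columns vanish. The remaining $(p-1)\times(p-1)$ block is triangular, with diagonal $\theta$ if $q\ge2$ and $1$ if $q=1$.

Near the base point there is consequently a unique smooth vector $\mathbf v$ that has last entry one and annihilates the last $p-1$ columns of $\mathbf M$. At the base point it equals $(0,\dots,0,1)^T$, and its product with column $0$ is $\theta^r$. Take $c_0=\theta^r/2$. Near the base point, $\mathbf v$ is then feasible in (8), so
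$$Z_i\le\|\mathbf\Phi\|,\qquad\mathbf\Phi:=(\mathbf v^T\mathbf M)_{1:k}.$$

We differentiate $\mathbf\Phi$ with respect to $\Omega_{11},\dots,\Omega_{kk}$. At the base point the derivative of $\mathbf v$ does not contribute, because the first $k$ columns of $\mathbf M$ vanish. By (3),
$$\frac{\partial\Phi_j}{\partial\Omega_{ll}}=\theta^{r-l}\,\theta^{j-l}\,1\{j\ge l\}.$$
This Jacobian is nonsingular. By the implicit function theorem, whenever $\mathbf V$, $\mathbf H$ and the other entries of $\mathbf\Omega_{J,J}$ are close enough to their base values, $\mathbf\Phi$ vanishes at some $(\Omega_{11},\dots,\Omega_{kk})$ close to its base value.

This closeness has conditional probability at least $c$, whatever the past. Indeed, it restricts a bounded number of coefficients that are independent of $\mathcal F_{i-r-2}$, and $\mathbf H$ is small whenever $\mathbf A_{J,<s}$ is small. Finally, $\mathbf\Phi$ is Lipschitz near the base point, so $\|\mathbf\Phi\|\le\epsilon$ on a cube of side $c\epsilon$ around the zero. By (E2), this cube has probability at least $c\epsilon^k$. ∎

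## IV. COVARIANCE ESTIMATION

The Frobenius rates are expressed through
$$\psi_k(n)=\frac1n\left(1+\int_1^{\sqrt n}t^{1-k}\,dt\right).$$
This equals $n^{-1/2}$ for $k=1$ and $(1+\frac12\log n)/n$ for $k=2$. It lies between $1/n$ and $2/n$ for $k\ge3$.

### A. Upper Bounds

We replace the pseudoinverse step of $\mathcal{AC}$ by least squares over a box. The last two steps are those of [1].

> **Procedure: constrained completion**
>
> Input: $\mathcal B_r(\mathbf S)$, $p$, $q$, $\rho$.
>
> 1. For each $i$, let $\hat{\mathbf A}_{i,p_i}$ minimize $\|\mathbf S_{i,iv_i}-\mathbf a\,\mathbf S_{p_i,iv_i}\|$ over $\|\mathbf a\|_{\max}\le\rho/p$. Set all other entries to zero, and put $\hat{\mathbf U}=\mathbf I-\hat{\mathbf A}$.
> 2. Put $\hat{\mathbf\Omega}=\mathcal B_q(\hat{\mathbf U}\mathcal B_r(\mathbf S)\hat{\mathbf U}^T)$.
> 3. Return $\hat{\mathbf\Sigma}=\hat{\mathbf U}^{-1}\hat{\mathbf\Omega}\hat{\mathbf U}^{-T}$.

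**Theorem 3:** For all $n,d\ge1$ and $u>0$, constrained completion satisfies
$$\Pr\left(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|>u\,\frac{d^{1/k}}{\sqrt n}\right)\le Cu^{-k},\qquad E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F^2\le Cd\,\psi_k(n).$$

*Proof:* Let $\nu_i$ be the largest value of $|S_{jl}-\Sigma_{jl}|$ with $i-r\le j,l\le i$. For every fixed $m$,
$$E(\nu_i^m\mid\mathbf\Sigma)\le C_m\,n^{-m/2}.\tag{9}$$
Put $R_i=0$ for $i\le r$, and $b_i=\min\{1,(1+R_i)\nu_i\}$.

The true row of $\mathbf A$ is feasible in step 1, and by (1) its residual is at most $C\nu_i$. Hence the bounded vector $\mathbf v^T=\mathbf A_{i,p_i}-\hat{\mathbf A}_{i,p_i}$ obeys $\|\mathbf v^T\mathbf\Sigma_{p_i,iv_i}\|\le C\nu_i$. Combining (1), (2) and (4),
$$|(\hat{\mathbf U}\mathbf\Sigma)_{il}|=|\mathbf v^T\mathbf\Sigma_{p_i,l}|\le Cb_i\lambda^{i-l}\qquad(l<i-q).$$
Since $\hat{\mathbf U}$ is bounded, banded and lower triangular, the same bound holds for $(\hat{\mathbf U}\mathbf\Sigma\hat{\mathbf U}^T)_{il}$.

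For $i-q\le l\le i$, the entry $\hat\Omega_{il}$ involves only indices between $i-r$ and $i$. It therefore differs from $(\hat{\mathbf U}\mathbf\Sigma\hat{\mathbf U}^T)_{il}$ by at most $C\nu_i$. Thus the symmetric matrix $\mathbf D=\hat{\mathbf\Omega}-\hat{\mathbf U}\mathbf\Sigma\hat{\mathbf U}^T$ satisfies
$$|D_{il}|\le C(\nu_i+b_i)\lambda^{i-l}\qquad(l\le i).$$
Now $\hat{\mathbf\Sigma}-\mathbf\Sigma=\hat{\mathbf U}^{-1}\mathbf D\hat{\mathbf U}^{-T}$, and the box constraint gives $\|\hat{\mathbf U}^{-1}\|\le(1-\rho)^{-1}$. Consequently,
$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|\le C\max_i(1+R_i)\nu_i,\qquad\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F^2\le C\sum_i(\nu_i^2+b_i^2).$$

Markov's inequality with $m=k+1$ in (9), followed by (5), gives
$$\Pr\big((1+R_i)\nu_i>\tau\big)\le E\min\left\{1,\ C\left(\frac{1+R_i}{\tau\sqrt n}\right)^{k+1}\right\}\le C(\tau\sqrt n)^{-k}.$$
A union bound proves the first claim. For the second, (9) and (5) give
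$$Eb_i^2\le E\min\{1,C(1+R_i)^2/n\}\le C\psi_k(n).\qquad∎$$

When $d^{1/k}>\sqrt n$, the constant estimator $\mathbf I$ has bounded error by (2). Thus the rate $\min\{1,d^{1/k}/\sqrt n\}$ is attainable for all $n$ and $d$.

### B. Lower Bounds

We first bound the error in a single entry just outside the band.

**Theorem 4:** For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For every band estimator and every $i\ge r+2$, almost surely on $\{Z_i<\infty\}$,
$$\Pr\left(|\hat\Sigma_{i,i-r-1}-\Sigma_{i,i-r-1}|\ge\frac{c_\beta}{1+\sqrt n\,Z_i}\ \middle|\ \mathcal F_{i-1}\right)\ge1-\beta.$$

*Proof:* Condition on $\mathcal F_{i-1}$. Let $\mathbf v$ be a measurably chosen minimizer in (8), padded with zeros to length $d$. Put $\mathbf f=\mathbf\Sigma\mathbf v$ and $\mathbf g=\mathbf U\mathbf f$. For small $t\ge0$, define a perturbed model by
$$\mathbf U^t=\mathbf U-t\mathbf e_i\mathbf v^T,\qquad\mathbf\Omega^t=\mathcal B_q\big(\mathbf U^t\mathbf\Sigma(\mathbf U^t)^T\big),$$
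and denote its covariance by $\mathbf\Sigma^t$. We show that the perturbation barely changes the law of the coefficients or the law of the sample band.

*The coefficients.* We have
$$\mathbf U^t\mathbf\Sigma(\mathbf U^t)^T=\mathbf\Omega-t(\mathbf e_i\mathbf g^T+\mathbf g\mathbf e_i^T)+t^2(\mathbf v^T\mathbf\Sigma\mathbf v)\,\mathbf e_i\mathbf e_i^T.\tag{10}$$
Only row $i$ of $\mathbf A$, and row and column $i$ of $\mathbf\Omega$, change. Write $\mathbf g=\mathbf\Omega\mathbf y$, where $\mathbf y=\mathbf U^{-T}\mathbf v$ is $\mathcal F_{i-1}$-measurable and supported below $i$. For $j\ne i$, the entry $g_j$ thus depends only on coefficients that do not change.

Given those coefficients, each changing coefficient other than $\Omega_{ii}$ is translated by a constant of size at most $Ct$. Given these as well, $\Omega_{ii}$ is translated by at most $Ct$. Translation is continuous in $L^1$. The total variation (TV) distance between the original and perturbed laws of the coefficients is therefore at most $\omega(t)$, for a deterministic nondecreasing function $\omega$ with $\omega(0+)=0$.

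*The covariance.* Since $g_j=0$ for $j\ge i+q$, the part of (10) outside the $q$-band involves only the restriction $\bar{\mathbf g}$ of $\mathbf g$ to indices below $i-q$. Hence
$$\mathbf\Sigma^t=\mathbf\Sigma+t(\mathbf u\mathbf w^T+\mathbf w\mathbf u^T),\qquad\mathbf u=(\mathbf U^t)^{-1}\mathbf e_i,\quad\mathbf w=(\mathbf U^t)^{-1}\bar{\mathbf g}.$$
Both vectors have bounded norm. The vector $\mathbf u$ vanishes below $i$ and has $u_i=1$. The vector $\mathbf w$ agrees with $\mathbf f$ below $i-q$. In particular,
$$\Sigma^t_{i,i-r-1}=\Sigma_{i,i-r-1}+tf_{i-r-1},\qquad f_{i-r-1}\ge c_0.\tag{11}$$

From index $i-q$ onward, $\mathbf w$ solves the homogeneous recursion $(\mathbf U^t\mathbf w)_j=0$. Its $p$ initial values are entries of $\mathbf f_{iv_i}$, because $r\ge p+q$. As $\|\mathbf f_{iv_i}\|=Z_i$ and $(\mathbf U^t)^{-1}$ is bounded,
$$\|\mathbf w_{\ge i-r}\|\le CZ_i.$$

*The sample band.* Define $\tilde{\mathbf\Sigma}^t$ as $\mathbf\Sigma^t$ with $\mathbf w_{\ge i-r}$ replaced by zero. Then $\|\mathbf\Sigma^t-\tilde{\mathbf\Sigma}^t\|_F\le CtZ_i$, and both matrices are well conditioned for small $t$. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the TV distance between their full samples by $Ct\sqrt n\,Z_i$.

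The matrices $\tilde{\mathbf\Sigma}^t$ and $\mathbf\Sigma$ differ only in the block with rows $\ge i$ and columns $<i-r$, and in its transpose. By (1), this block of $\mathbf\Sigma$ has rank at most $p$, so that of $\tilde{\mathbf\Sigma}^t$ has rank at most $p+1$. Lemma 2 in Appendix A bounds the TV distance between their sample bands by $Ct$. Altogether, the laws of $\mathcal B_r(\mathbf S)$ under $\mathbf\Sigma$ and $\mathbf\Sigma^t$ are within
$$Ct(1+\sqrt n\,Z_i).\tag{12}$$

*Conclusion.* Let $N=\lceil3/\beta\rceil$ and $\tau=\gamma/(1+\sqrt n\,Z_i)$, where $\gamma>0$ is small. For $0\le j<N$, consider the event
$$E_j=\left\{|\hat\Sigma_{i,i-r-1}-\Sigma^{j\tau}_{i,i-r-1}|<c_0\tau/2\right\},$$
with the data drawn from $\mathbf\Sigma$. These events are disjoint by (11).

Replacing the coefficients by their perturbation at $t=j\tau$ changes the probability of $E_0$ by at most $\omega(N\gamma)$. Drawing the data from $\mathbf\Sigma$ again, while keeping the perturbed target, costs at most $CN\gamma$ by (12). Therefore
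$$\Pr(E_0)\le\Pr(E_j)+\omega(N\gamma)+CN\gamma.$$
Averaging over $j$ gives $\Pr(E_0)\le1/N+\omega(N\gamma)+CN\gamma$, which is at most $\beta$ for small $\gamma$. Take $c_\beta=c_0\gamma/2$. ∎

The local bound yields both global rates.

**Theorem 5:** For every $\beta\in(0,1)$ there are $c'_\beta>0$ and $d_\beta$ such that, for $d\ge d_\beta$ and $n\ge1$, every band estimator satisfies
$$\Pr\left(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|\ge c'_\beta\min\left\{1,\frac{d^{1/k}}{\sqrt n}\right\}\right)\ge1-\beta.$$
For $d\ge r+2$ and $n\ge1$, every band estimator also satisfies
$$E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F^2\ge cd\,\psi_k(n).$$

*Proof:* Let $\epsilon=(K/d)^{1/k}$ with $d\ge K$, and let $i^*$ be the first index with $Z_i\le\epsilon$. Applying Theorem 2 at successive multiples of $r+2$ gives
$$\Pr(i^*\text{ does not exist})\le(1-c\epsilon^k)^{\lfloor d/(r+2)\rfloor}.$$
This is at most $\beta/2$ for a large constant $K$ and all large $d$. The event $\{i^*=i\}$ belongs to $\mathcal F_{i-1}$. Theorem 4, with $\beta/2$ in place of $\beta$, then shows that some entry has error at least $c_{\beta/2}/(1+\sqrt n\,\epsilon)$ with probability at least $1-\beta$. This proves the first claim.

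For the second, Theorems 4 and 2 give, for every $i\ge r+2$,
$$E(\hat\Sigma_{i,i-r-1}-\Sigma_{i,i-r-1})^2\ge cE\frac1{1+nZ_i^2}\ge c\int_0^1\frac{n\,\epsilon^{k+1}}{(1+n\epsilon^2)^2}\,d\epsilon\ge c\,\psi_k(n).$$
The last step follows by splitting the integral at $n^{-1/2}$ and substituting $t=1/\epsilon$ in the upper part. Summing over $i$ completes the proof. ∎

We can now answer the question raised in the footnote of [1].

**Corollary 1:** Let $p,q\ge1$ and $r=p+q$. There are constants $\sigma,c>0$ such that the following holds for all large $d$, all $n\le d^2$, and every band estimator, including $\mathcal{AC}$. Some ARMA($p,q$) covariance satisfies the norm bounds (with constant $\sigma$) and the range condition of [1, Eq. (54)], yet
$$\Pr(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|\ge c\mid\mathbf\Sigma)\ge\tfrac12.$$

*Proof:* For $r=p+q$, the instrument matrices of [1] are square, with rows shifted from their columns by $q$. Their determinants are polynomials in the coefficients. None is identically zero: if $\mathbf A=\mathbf 0$ and $\mathbf\Omega-\mathbf I$ equals $\theta\ne0$ at lag $q$ and vanishes elsewhere, each matrix is triangular with diagonal $\theta$. Thus all are invertible almost surely, and the range condition holds.

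The matrix $\bar{\mathbf U}$ that $\mathcal{AC}$ computes from $\mathbf\Sigma$ then equals $\mathbf U$ after row $p+q$. Its leading $(p+q)\times(p+q)$ block is finite and unit triangular, with a law that does not depend on $d$. Hence $\bar{\mathbf U}$, $\bar{\mathbf U}^{-1}$ and $\bar{\mathbf\Omega}=\bar{\mathbf U}\mathbf\Sigma\bar{\mathbf U}^T$ have norms at most $\sigma$ with probability at least $3/4$, for a large constant $\sigma$. Intersect this event with that of Theorem 5 for $\beta=1/4$, and condition on $\mathbf\Sigma$. ∎

## V. DISCUSSION

For the random models considered here, exact completion holds almost surely, but no fixed band gives a logarithmic sample size. When $d\ll n\ll d^2$, the sample covariance is consistent in operator norm [13], whereas every estimator built from its band of width $p+q$ is inconsistent. In Frobenius norm, exactly two additional diagonals are needed to recover the parametric rate.

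The lower bounds concern band estimators with fixed $r$, and their constants decrease with $r$. Letting the band grow avoids the polynomial cost. By (2), banding at width $C\log n$ has operator norm error $O_P(\log n\sqrt{(\log d)/n})$ when $\log d\le n$, as in [2]; see [3] for sharper tapering bounds. Assumption (E2) matters only for the lower bounds. It excludes ensembles confined to strongly identified models, to which the guarantee of [1] applies.

We have not determined the dependence of the constants on $r$, or whether the unconstrained procedure $\mathcal{AC}$ attains the rates of Theorem 3.

## APPENDIX A
## TECHNICAL LEMMAS

**Lemma 1 (Covering [14, Ch. 5]):** Let $\mathcal U\subset[-1,1]^N$ belong to a fixed semialgebraic family and have dimension at most $\ell$. For $0<\delta\le1$, it contains a $\delta$-net with at most $C\delta^{-\ell}$ points, where $C$ depends only on the family.

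**Lemma 2 (Information in the sample band):** Partition $\{1,\dots,d\}$ into consecutive intervals $a,b,c$ with $|b|=r$. Let $\mathbf\Sigma$ and $\mathbf\Sigma'$ have eigenvalues in $[\sigma^{-1},\sigma]$. Suppose that they agree outside the $(c,a)$ and $(a,c)$ blocks, and that these blocks have rank at most $m$. Then the laws of $\mathcal B_r(\mathbf S)$ under the two covariances are within TV distance $C\|\mathbf\Sigma-\mathbf\Sigma'\|$. The constant depends only on $\sigma,r,m$, and not on $n$ or $d$.

*Proof:* Let $\mathbf X_a,\mathbf X_b,\mathbf X_c$ be the data matrices, each with $n$ rows. Subtract from $\mathbf X_a$ and $\mathbf X_c$ their population regressions on $\mathbf X_b$. Whiten the two residuals separately to obtain $\mathbf Y_a$ and $\mathbf Y_c$. These transformations, and the law of $\mathbf X_b$, are the same under both covariances.

The pair $(\mathbf Y_a,\mathbf Y_c)$ is independent of $\mathbf X_b$ and has standard Gaussian marginals. Its rows have cross covariance $\mathbf\Theta$ under $\mathbf\Sigma$ and $\mathbf\Theta'$ under $\mathbf\Sigma'$, both of size $|c|\times|a|$. Both have rank at most $m+r$. The eigenvalue bounds give
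$$\|\mathbf\Theta\|,\ \|\mathbf\Theta'\|\le\varrho:=1-\sigma^{-2},\qquad\|\mathbf\Theta-\mathbf\Theta'\|\le\sigma\|\mathbf\Sigma-\mathbf\Sigma'\|.$$

Fix $\mathbf X_b$, and let $G$ be the group of orthogonal transformations of $\mathbb R^n$ that fix its columns. The band contains no product of a column in $a$ with a column in $c$. It is therefore unchanged when $\mathbf Y_a$ and $\mathbf Y_c$ are multiplied by two *different* elements of $G$. It suffices to compare the laws of the pair of $G$-orbits.

Let $T_\Theta$ be the operator $F(\mathbf Y_c)\mapsto E(F(\mathbf Y_c)\mid\mathbf Y_a)$. Its kernel is the joint density of $(\mathbf Y_a,\mathbf Y_c)$ relative to the product Gaussian measure, which is square integrable because $\|\mathbf\Theta\|<1$. Let $\Pi_a$ and $\Pi_c$ be the orthogonal projections that average over $G$. The density of the pair of orbits is the kernel of $\Pi_aT_\Theta\Pi_c$. By Cauchy–Schwarz, the TV distance is at most the Hilbert–Schmidt norm
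$$\|\Pi_a(T_\Theta-T_{\Theta'})\Pi_c\|_{\rm HS}.\tag{13}$$

All these operators preserve Hermite degree. On degree $j$, the operator $T_\Theta$ acts as the $j$th symmetric tensor power of $\mathbf I_n\otimes\mathbf\Theta^T$ [15, Ch. 4]. The norm of $T_\Theta-T_{\Theta'}$ on that degree is thus at most $j\varrho^{j-1}\|\mathbf\Theta-\mathbf\Theta'\|$.

It remains to bound the rank on each degree. Let the columns of $\mathbf P$ be an orthonormal basis for the sum of the column spaces of $\mathbf\Theta$ and $\mathbf\Theta'$. There are $m'\le2(m+r)$ of them. Both operators factor through conditional expectation given $\mathbf Y_c\mathbf P$, which commutes with $\Pi_c$.

The first fundamental theorem for the orthogonal group states that the invariant polynomials of a list of vectors are generated by their inner products [16]. Hence the $G$-invariant polynomials in $\mathbf Y_c\mathbf P$ are generated by its at most $rm'$ coordinates in the span of $\mathbf X_b$, together with $m'(m'+1)/2$ inner products. Let $D=rm'+m'(m'+1)/2$. The operator in (13) has rank at most $(j+1)^D$ on degree $j$, for every $n$. Therefore (13) is at most
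$$\|\mathbf\Theta-\mathbf\Theta'\|\sum_{j\ge1}(j+1)^{D/2}\,j\,\varrho^{j-1}\le C\|\mathbf\Sigma-\mathbf\Sigma'\|.$$
Averaging over $\mathbf X_b$ finishes the proof. ∎
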